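# Multiclass Distance Weighted Discrimination Estimates All Class Probabilities: Sharp Risk Bounds for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass Distance Weighted Discrimination (MDWD) is known to be Fisher consistent: an exact minimizer of its risk identifies the most probable class. In this paper, we show that near minimizers identify the entire conditional distribution of the label. An explicit recursion converts MDWD scores into class probabilities, and the excess MDWD risk is at least $\sqrt C$ times the Kullback–Leibler risk of these probabilities, where $C$ is the tuning parameter. The constant is the best possible for every number of classes, and no assumption on the distribution is needed. For every loss of DWD type, we find the optimal constant and show that it equals its binary value. Among all convex, differentiable and strictly decreasing pairwise losses, we characterize those for which such a bound holds uniformly in the number of classes. We also determine the best global and local constants in the square-root bound on the excess misclassification error of MDWD.

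## 1 Introduction

Distance Weighted Discrimination (DWD) was introduced by Marron et al. (2007) as an alternative to the Support Vector Machine (SVM) for high dimensional data. In the *binary* case its population theory is well developed. In particular, the excess misclassification error is at most a constant times the excess DWD risk (Wang and Zou (2018); Benabid et al. (2021)).

For the *multicategory* case, Huang et al. (2010) proposed MDWD, which applies the DWD loss to pairwise differences of $K$ scores. Their main result, Theorem 3 of that paper, is Fisher consistency: if the most probable class is unique, a minimizer of the population risk gives it the largest score. The corresponding SVM of Weston and Watkins (1999) lacks this property. Other multicategory versions of DWD, based on different losses, were developed by Sun et al. (2017) and Wang and Zou (2019).

Two lines of work bear on this theorem. The first is qualitative. Zhang (2004) established consistency for a class of differentiable pairwise losses which contains MDWD, and further criteria were given by Tewari and Bartlett (2007) and Wang and Scott (2023, 2024). The second line seeks inequalities between excess risks. Examples include Pires and Szepesvári (2016), Awasthi et al. (2022), and Tan and Zhang (2022). The last of these is closest to our work, since it treats pairwise likelihood and exponential losses as methods of probability estimation. For those losses, one score vector solves all the two-class problems at once. For MDWD the two-class solutions are in general incompatible, so binary bounds cannot simply be added.

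This leaves the question of how much a small MDWD risk reveals about the class probabilities, and how the answer changes with $K$. We prove that
$$\text{excess MDWD risk}\ \ge\ \sqrt C\times\text{excess negative log-likelihood}$$
for an explicit probability estimate, and that $\sqrt C$ is optimal for each $K\ge2$. To our knowledge, no Kullback–Leibler bound was previously available for MDWD. The main tool is an inequality for a class of nonreversible Markov chains.

Section 2 describes the losses and the probability estimate. Section 3 states the main inequality, its extension to general pairwise losses, and the sharp bounds on misclassification error. Examples are worked out in Section 4, and Section 5 contains some discussion. All theorems are proved in the Appendix.

## 2 Methodology

Let $(\mathbf x,y)$ be a random pair with $y\in\{1,\dots,K\}$, and let $\mathbf p(\mathbf x)$ be the vector of probabilities $p_j(\mathbf x)=P(y=j|\mathbf x)$. A measurable score function $\mathbf f=(f_1,\dots,f_K)$ predicts $\hat y=\operatorname{argmax}_jf_j(\mathbf x)$, with ties broken by any fixed rule.

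### 2.1 Pairwise Losses and MDWD

We call $l:\mathbb R\to[0,\infty)$ *admissible* if it is convex and differentiable and $g=-l'$ is positive everywhere. Then $g$ is continuous and nonincreasing, and $g(u)\to0$ as $u\to\infty$. An admissible loss is of *DWD type* if $g$ is constant on $(-\infty,0]$. The pairwise loss generated by $l$ is
$$V(\mathbf f,y)=\sum_{k\ne y}l(f_y-f_k).\tag{1}$$
MDWD with tuning parameter $C>0$ uses
$$l(u)=\begin{cases}2\sqrt C-Cu&\text{if }u\le1/\sqrt C,\\ 1/u&\text{otherwise.}\end{cases}\tag{2}$$

Let $R(\mathbf f)=EV(\mathbf f(\mathbf x),y)$, and let $R^*$ be its infimum over measurable $\mathbf f$. For a probability vector $\mathbf p$ and a vector $\mathbf f\in\mathbb R^K$, put
$$L(\mathbf p,\mathbf f)=\sum_jp_jV(\mathbf f,j),\qquad D(\mathbf p,\mathbf f)=L(\mathbf p,\mathbf f)-\inf_{\mathbf f'}L(\mathbf p,\mathbf f').$$
The infimum lies in $[0,(K-1)l(0)]$. It can be taken over a countable dense set, so near minimizers can be selected measurably. Hence
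$$R(\mathbf f)-R^*=E\,D(\mathbf p(\mathbf x),\mathbf f(\mathbf x)).\tag{3}$$
Only differences of scores enter, so a sum-to-zero constraint changes nothing below.

### 2.2 Class Probabilities

Let $Q=Q(\mathbf f)$ be the $K\times K$ matrix with off-diagonal entries $q_{jk}=g(f_j-f_k)$ and zero row sums. It generates an irreducible Markov chain on the classes. Our probability estimate is the stationary distribution $\boldsymbol\pi=\boldsymbol\pi(\mathbf f)$. This is the unique probability vector satisfying the balance equations
$$\pi_j\sum_{k}g(f_j-f_k)=\sum_{k}\pi_kg(f_k-f_j),\qquad j=1,\dots,K,\tag{4}$$
and all its entries are positive.

**Theorem 1.** *Let $l$ be admissible.*

*(a) A vector $\mathbf f$ minimizes $L(\mathbf p,\cdot)$ if and only if $\boldsymbol\pi(\mathbf f)=\mathbf p$. A minimizer exists if and only if all $p_j$ are positive.*

*(b) If $f_j\ge f_k$, then $\pi_j\ge\pi_k$.*

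*(c) If $l$ is of DWD type and $f_1\ge\dots\ge f_K$, then, with $\gamma_{jk}=g(f_j-f_k)/g(0)$,*
$$\pi_j=\frac{1-\sum_{i<j}\pi_i(1-\gamma_{ij})}{j+\sum_{k>j}\gamma_{jk}},\qquad j=1,\dots,K.\tag{5}$$

For MDWD, $\gamma_{jk}=1/\max\{1,C(f_j-f_k)^2\}$ when $j<k$. For example, $C=1$ and $\mathbf f=(2,0,-1)$ give $\boldsymbol\pi=(108,22,17)/147$.

Parts (a) and (b) are preparatory and essentially known. Order preservation for pairwise losses goes back to Zhang (2004). Probabilities are recovered from first-order conditions by Reid and Williamson (2010) for binary losses, and by Wang and Scott (2024) for regular multiclass losses. Wu et al. (2004) used a stationary distribution to combine separately fitted binary classifiers. Our contribution concerns the accuracy of $\boldsymbol\pi(\mathbf f)$ when $\mathbf f$ is not a minimizer.

## 3 Theoretical Properties

We treat probability estimation by MDWD in Section 3.1, general pairwise losses in Section 3.2, and misclassification error in Section 3.3. Write $\mathrm{KL}(\mathbf p\|\boldsymbol\pi)=\sum_jp_j\log(p_j/\pi_j)$, with $0\log0=0$.

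### 3.1 Kullback–Leibler Bound for MDWD

The following theorem is our main result.

**Theorem 2.** *Let $l$ be the MDWD loss (2). For every $K\ge2$, every distribution of $(\mathbf x,y)$ and every measurable $\mathbf f$,*
$$R(\mathbf f)-R^*\ \ge\ \sqrt C\;E\,\mathrm{KL}\big(\mathbf p(\mathbf x)\,\|\,\boldsymbol\pi(\mathbf f(\mathbf x))\big).\tag{6}$$
*For each $K\ge 2$, the statement becomes false if $\sqrt C$ is replaced by a larger constant.*

The theorem of Huang et al. (2010) follows from the case in which the left side is zero. Then $\boldsymbol\pi(\mathbf f)=\mathbf p$ almost surely, and Theorem 1(b) shows that $p_j>p_k$ forces $f_j>f_k$. Inequality (6) also covers distributions with vanishing class probabilities, for which no minimizer exists.

Multinomial logistic regression satisfies (6) as an identity, with constant one and the softmax probabilities. Thus MDWD with $C=1$ inherits every guarantee that follows from a small excess logistic risk. Here is one instance.

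**Corollary 1.** *Let $w(a,y)\in[0,1]$ be the cost of an action $a$ from a finite set. Let $\hat a(\mathbf x)$ minimize $\sum_j\pi_j(\mathbf f(\mathbf x))w(a,j)$, and let $a^*(\mathbf x)$ be a Bayes action. For the MDWD loss,*
$$Ew(\hat a(\mathbf x),y)-Ew(a^*(\mathbf x),y)\ \le\ E\|\mathbf p(\mathbf x)-\boldsymbol\pi(\mathbf f(\mathbf x))\|_1\ \le\ \Big\{\frac{2(R(\mathbf f)-R^*)}{\sqrt C}\Big\}^{1/2}.$$

A single MDWD fit can therefore be used with unequal costs, with a reject option, or to list the $m$ most probable classes. None of these bounds depends on $K$.

### 3.2 General Pairwise Losses

For an admissible loss, the best constant in an inequality of the form (6) is
$$\eta_K=\inf_{\mathbf p,\mathbf f:\ \mathbf p\ne\boldsymbol\pi(\mathbf f)}\frac{D(\mathbf p,\mathbf f)}{\mathrm{KL}(\mathbf p\|\boldsymbol\pi(\mathbf f))}.$$
This follows from (3), since $\mathbf p(\mathbf x)$ and $\mathbf f(\mathbf x)$ may be constant. Let $\operatorname{Lip}(h)$ denote the Lipschitz constant of $h$ on $\mathbb R$, possibly infinite, and set $1/\infty=0$.

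**Theorem 3.** *Let $l$ be admissible.*

*(a) If $l$ is of DWD type, then for every $K\ge2$,*
$$\eta_K=\eta_2=\frac{g(0)}{\operatorname{Lip}\big(\log\{1+g(0)/g\}\big)}.\tag{7}$$

*(b) In general $\eta_K$ is nonincreasing in $K$, and with $M=\operatorname{Lip}(\log g)$,*
$$\frac{g(0)}{4M}\ \le\ \inf_{K\ge2}\eta_K\ \le\ \frac{9g(0)}{M}.$$
*In particular, a Kullback–Leibler bound holds uniformly in $K$ if and only if $\log(-l')$ is Lipschitz.*

Part (a) says that additional classes cost nothing when the loss is linear on the misclassified side. Example 2 below shows that this hypothesis cannot be dropped.

Comparison with the logarithmic loss through curvature appears in van Erven et al. (2012) and Painsky and Wornell (2020). Their comparisons go in the opposite direction, with the Kullback–Leibler divergence as the upper bound. Bao and Takatsu (2024) bound the regret of a proper loss from below through the modulus of convexity of its negative Bayes risk. For the loss (1), the Bayes risk is defined only implicitly, and the difficulty is to control its curvature uniformly in $K$.

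### 3.3 Misclassification Error of MDWD

Corollary 1 applies to the misclassification error, but for this target the constant can be improved. Let $\mathcal E(\mathbf f)$ be $P(\hat y\ne y)$ minus the Bayes error. For the MDWD loss and $0\le\epsilon\le1$, define
$$\psi_K(\epsilon)=\inf\big\{(R(\mathbf f)-R^*)/\sqrt C:\ \mathcal E(\mathbf f)=\epsilon\big\},$$
where the infimum is over all $K$-class distributions and all $\mathbf f$. The binary transform of Bartlett et al. (2006), evaluated for DWD, is
$$\psi(\epsilon)=1+\epsilon-\sqrt{1-\epsilon^2}.$$

**Theorem 4.** *Let $l$ be the MDWD loss (2).*

*(a) For $K\ge3$, we have $\psi_K(\epsilon)\ge\frac{27}{8}\epsilon^2$ when $\epsilon\le\frac4{27}$. Moreover, $\psi_K(\epsilon)=\frac{27}8\epsilon^2+O(\epsilon^3)$ as $\epsilon\to0$, uniformly in $K\ge3$.*

*(b) For $K\ge2$ and $\epsilon\ge\frac45$, we have $\psi_K(\epsilon)=\psi(\epsilon)$.*

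*(c) For every $K\ge2$, the largest $\kappa$ for which $R(\mathbf f)-R^*\ge\kappa\sqrt C\,\mathcal E(\mathbf f)^2$ always holds is*
$$\kappa=\min_{0<\epsilon\le1}\psi(\epsilon)/\epsilon^2=1.805\ldots.$$

The binary bound is linear because $\psi(\epsilon)\ge\epsilon$. A third class makes the transform quadratic at zero, and further classes do not change its leading coefficient. Mohri and Zhong (2026) state linear multiclass bounds for pairwise sums of "linear-core" losses, a family whose definition includes (2) with $C=1$. The explicit three-class example in the proof of (a) shows that no linear bound holds for this member of the family.

## 4 Examples

**Example 1.** The Large-margin Unified Machines of Liu et al. (2011) have parameters $a>0$ and $c\ge0$. Put $w=\{(1+c)u-c+a\}/a$. The loss is $1-u$ for $w\le1$ and $w^{-a}/(1+c)$ for $w>1$, so it is of DWD type with $g(0)=1$. For $w>1$, the reciprocal of the derivative of $\log(1+1/g)$ with respect to $u$ is
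$$\frac{g(1+g)}{l''}=\frac{a\,(w+w^{-a})}{(a+1)(1+c)}.$$
Taking the infimum over $w>1$ in (7) gives, for every $K$,
$$\eta_K=\frac1{1+c}\begin{cases}2a/(a+1)&\text{if }a\le1,\\ a^{1/(a+1)}&\text{if }a\ge1.\end{cases}$$
The generalized DWD loss with exponent $q$ (Wang and Zou (2018)) is the case $a=c=q$. The constant tends to zero in the SVM limit $c\to\infty$.

**Example 2.** Let $g(u)=e^{-u}$ for $u\ge0$ and $g(u)=e^{u^2}$ for $u\le0$, and let $l(u)=\int_u^\infty g$. Since $\log g$ is not Lipschitz, Theorem 3(b) gives $\eta_K\to0$. On the other hand, $\eta_2\ge1/2$. Indeed, for $K=2$ and $b=l''$, the condition of Lemma 2 in the Appendix reduces to $\eta(1+2u)\le e^{-u}+e^{u^2}$ for $u>0$. So the binary constant need not survive outside the DWD type.

## 5 Discussion

We have strengthened the Fisher consistency of MDWD to a sharp inequality for the whole conditional distribution of the label. The probabilities come from the recursion (5) and require no further fitting. For every loss of DWD type, the optimal constant is the same for all numbers of classes.

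Like Fisher consistency, our bounds refer to the infimum of the risk over all measurable functions. They apply to a fitted linear or kernel classifier conditionally on the training data, and the excess risk then includes the approximation error of the model. We have not determined $\psi_K$ exactly on $(0,4/5)$ for $K\ge3$, nor the exact value of $\inf_K\eta_K$ for general losses outside the DWD type.

## Appendix

**Proof of Theorem 1:** Differentiation gives $\nabla_{\mathbf f}L(\mathbf p,\mathbf f)=Q^T\mathbf p$. By convexity, $\mathbf f$ is a minimizer exactly when $\mathbf p$ is stationary, and this forces $\mathbf p$ to be positive. Conversely,
$$L(\mathbf p,\mathbf f)\ge g(0)\,(\min_jp_j)\,(\max_jf_j-\min_jf_j),$$
so for positive $\mathbf p$ the minimum is attained on $\sum_jf_j=0$. This proves (a).

By (4), $\pi_j$ is the value at $x=f_j$ of $\sum_k\pi_kg(f_k-x)\big/\sum_kg(x-f_k)$. This function is nondecreasing in $x$, which proves (b).

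In the setting of (c), equation (4) reads $\pi_j(j+\sum_{k>j}\gamma_{jk})=\sum_{i<j}\pi_i\gamma_{ij}+\sum_{i\ge j}\pi_i$, which is (5). □

Theorems 2 and 3 rest on three lemmas. For $\mathbf v\in\mathbb R^K$, write $\Delta_{jk}=(v_j-v_k)^2$ and $\|\mathbf v\|_\pi^2=\sum_j\pi_jv_j^2$. Sums over $j\ne k$ run over ordered pairs. We use the identities
$$\frac{d}{dt}V(\mathbf f+t\mathbf v,j)\Big|_{t=0}=\sum_{k\ne j}q_{jk}(v_k-v_j)=(Q\mathbf v)_j,\tag{8}$$
$$\sum_j\pi_j(Q\mathbf v)_j=0,\qquad-2\sum_j\pi_jv_j(Q\mathbf v)_j=\sum_{j\ne k}\pi_jq_{jk}\Delta_{jk}.\tag{9}$$
The last one follows by expanding $\Delta_{jk}$ and applying $\boldsymbol\pi^TQ=0$ to the vector $(v_j^2)$. Note also that $\boldsymbol\pi$ is a smooth function of the positive rates $q_{jk}$, since it solves a nonsingular linear system.

**Lemma 1.** *Let $l$ be admissible and $\mathbf f,\mathbf v\in\mathbb R^K$. Then*
$$\frac{g(0)}4\sum_{j\ne k}\pi_jq_{jk}\Delta_{jk}\le\|Q\mathbf v\|_\pi^2.\tag{10}$$
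*If $l$ is of DWD type, then also*
$$\sum_{j,k:\,f_j>f_k}\pi_jq_{jk}\{g(0)+q_{jk}\}\Delta_{jk}\le\|Q\mathbf v\|_\pi^2.\tag{11}$$

**Proof:** Inequality (10) follows from a standard Poincaré inequality argument (see Bakry et al. (2014)). Let $N$ be the sum on its left side. For each pair, $\max(q_{jk},q_{kj})\ge g(0)$, so
$$N\ge g(0)\sum_{j<k}\pi_j\pi_k\Delta_{jk}=g(0)\operatorname{Var}_\pi v.$$
By (9) and the Cauchy–Schwarz inequality, $N^2\le4\operatorname{Var}_\pi(v)\|Q\mathbf v\|_\pi^2$. This gives (10).

For (11), rescale $l$ so that $g(0)=1$, and relabel so that $f_1\ge\dots\ge f_K$. Then $q_{jk}=1$ for $k<j$ and $q_{jk}\le1$ for $k>j$. Subtract a constant from $\mathbf v$ so that $v_1=0$, and put
$$\mathbf r=-Q\mathbf v,\qquad G=\sum_{k\ge2}q_{1k},\qquad S=1-\pi_1.$$
The balance equation for class 1 is $S=\pi_1G$. Define two probability vectors on $\{2,\dots,K\}$ by $\mu_k=\pi_k/S$ and $\nu_k=q_{1k}/G$, and let $\alpha=E_\mu v$ and $\beta=E_\nu v$.

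We have $r_1=-G\beta$, so the first identity in (9) gives $E_\mu r=\beta$. Consequently,
$$S^{-1}\|\mathbf r\|_\pi^2=G\beta^2+E_\mu r^2=(1+G)\beta^2+\operatorname{Var}_\mu r.\tag{12}$$
The second identity in (9), divided by $S$, becomes
$$2E_\mu(rv)=E_\nu v^2+E_\mu v^2+U+W,$$
where
$$U=\sum_{2\le j<k}\mu_jq_{jk}\Delta_{jk},\qquad W=\sum_{2\le j<k}\mu_k\Delta_{jk}\ \ge\sum_{2\le j<k}\mu_j\mu_k\Delta_{jk}=\operatorname{Var}_\mu v.$$
Since $\operatorname{Var}_\mu(r-2v)\ge0$, we obtain
$$\begin{aligned}\operatorname{Var}_\mu r&\ge4E_\mu(rv)-4\alpha\beta-4\operatorname{Var}_\mu v\\&=2\operatorname{Var}_\nu v+2(\alpha-\beta)^2+2U+2(W-\operatorname{Var}_\mu v)\\&\ge2\operatorname{Var}_\nu v+2U.\end{aligned}\tag{13}$$
On the other hand, $q_{1k}\le\min(G,1)$ and all $q_{jk}\le1$. Therefore
$$\begin{aligned}S^{-1}\sum_{j<k}\pi_jq_{jk}(1+q_{jk})\Delta_{jk}&\le\{1+\min(G,1)\}(\beta^2+\operatorname{Var}_\nu v)+2U\\&\le(1+G)\beta^2+2\operatorname{Var}_\nu v+2U.\end{aligned}$$
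By (12) and (13), the last expression is at most $S^{-1}\|\mathbf r\|_\pi^2$. □

The next lemma turns such a local inequality into a global one. Its proof moves the scores along a path on which, for every label at once, the total decrease of the pairwise loss is at least $\eta$ times that of a logarithmic loss.

**Lemma 2.** *Let $l$ be admissible with $g$ locally Lipschitz. Let $b\ge0$ be continuous on $\mathbb R\setminus\{0\}$, with $l''\le b$ almost everywhere. Suppose that $\eta>0$ satisfies*
$$\eta\sum_{j,k:\,f_j\ne f_k}\pi_j\,b(f_j-f_k)\Delta_{jk}\le\|Q\mathbf v\|_\pi^2\quad\text{for all }\mathbf f,\mathbf v\in\mathbb R^K.$$
*Then $\eta_K\ge\eta$.*

**Proof:** Fix $\mathbf f^0$ and a positive probability vector $\boldsymbol\rho$. Put $\boldsymbol\pi^0=\boldsymbol\pi(\mathbf f^0)$ and
$$z_j(t)=\eta\log(1-t+t\rho_j/\pi_j^0),\qquad0\le t\le1.$$
With dots denoting derivatives in $t$, we have $\ddot z_j=-\dot z_j^2/\eta$.

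We first construct the path. For any $\mathbf f$ and $\mathbf v$,
$$g(0)(\max_iv_i-\min_iv_i)\le\|Q\mathbf v\|_\infty.\tag{14}$$
To see this for nonconstant $\mathbf v$, let $v_j$ be the maximum and $v_k$ the minimum. Then $-(Q\mathbf v)_j\ge q_{jk}(v_j-v_k)$ and $(Q\mathbf v)_k\ge q_{kj}(v_j-v_k)$, and one of the two rates is at least $g(0)$.

Thus the kernel of $Q$ consists of the constant vectors, and its range is the orthogonal complement of $\boldsymbol\pi$. There is therefore a unique $\mathbf v=\mathbf v(t,\mathbf f)$ with
$$Q\mathbf v=-\dot{\mathbf z}+(\boldsymbol\pi^T\dot{\mathbf z})\mathbf 1,\qquad\sum_jv_j=0.\tag{15}$$
It is a smooth function of $t$ and the rates, so it is locally Lipschitz in $\mathbf f$. By (14), it is bounded on $[0,1]\times\mathbb R^K$. Hence the equation $\dot{\mathbf f}=\mathbf v(t,\mathbf f)$ with $\mathbf f(0)=\mathbf f^0$ has a continuously differentiable solution on all of $[0,1]$. Along it, (8) and (15) give
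$$V(\mathbf f(t),j)=V(\mathbf f^0,j)-z_j(t)+c(t),\qquad c(t)=\int_0^t\boldsymbol\pi^T\dot{\mathbf z}.\tag{16}$$

We next show that $c(1)\le0$. We have $c(0)=0$ and $\dot c(0)=\eta\sum_j(\rho_j-\pi_j^0)=0$. Along the path, $Q$, $\boldsymbol\pi$ and $\dot c$ are Lipschitz in $t$. For almost every $t$ we have $\dot{\boldsymbol\pi}^T\mathbf 1=0$ and $\dot{\boldsymbol\pi}^TQ+\boldsymbol\pi^T\dot Q=0$, so (15) gives
$$\dot{\boldsymbol\pi}^T\dot{\mathbf z}=-\dot{\boldsymbol\pi}^TQ\mathbf v=\boldsymbol\pi^T\dot Q\mathbf v=\sum_{j\ne k}\pi_j\dot q_{jk}(v_k-v_j).$$
If $f_j\ne f_k$, continuity of $b$ gives $|\dot q_{jk}|\le b(f_j-f_k)|v_j-v_k|$. The times at which $f_j=f_k$ but $v_j\ne v_k$ are isolated zeros of $f_j-f_k$, so they form a countable set. The hypothesis now yields, almost everywhere,
$$\dot{\boldsymbol\pi}^T\dot{\mathbf z}\le\eta^{-1}\|Q\mathbf v\|_\pi^2=\eta^{-1}\operatorname{Var}_\pi\dot z\le\eta^{-1}\|\dot{\mathbf z}\|_\pi^2=-\boldsymbol\pi^T\ddot{\mathbf z}.$$
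Thus $\ddot c\le0$ almost everywhere, and $c(1)\le0$.

By (16), $V(\mathbf f^0,j)-V(\mathbf f(1),j)\ge\eta\log(\rho_j/\pi_j^0)$ for every $j$. Averaging with respect to any $\mathbf p$ gives
$$D(\mathbf p,\mathbf f^0)\ge\eta\sum_jp_j\log(\rho_j/\pi_j^0).$$
Letting $\boldsymbol\rho\to\mathbf p$ completes the proof. □

**Lemma 3.** *Let $l$ be admissible. Then $\eta_{K+1}\le\eta_K$. If $\eta_K>0$, then $g$ is locally Lipschitz and*
$$\eta_K\sum_{j\ne k}\pi_j\,l''(f_j-f_k)\Delta_{jk}\le\|Q\mathbf v\|_\pi^2\quad\text{for all }\mathbf f,\mathbf v\in\mathbb R^K,\tag{17}$$
*where $l''$ is taken to be zero at points where it does not exist.*

**Proof:** Add a class with probability zero and score $-T$. It contributes $\sum_jp_jl(f_j+T)$ to the conditional risk. This amount is at least $\inf l$ and tends to $\inf l$ as $T\to\infty$. Hence
$$D((\mathbf p,0),(\mathbf f,-T))\to D(\mathbf p,\mathbf f).\tag{18}$$
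The balance equation for the new class is
$$\pi_{K+1}\sum_{j\le K}g(-T-f_j)=\sum_{j\le K}\pi_jg(f_j+T),$$
and its right side tends to zero. So $\pi_{K+1}$, and all flows into and out of the new class, tend to zero. Every limit point of the first $K$ probabilities therefore solves (4). Thus $\boldsymbol\pi(\mathbf f,-T)\to(\boldsymbol\pi(\mathbf f),0)$, and $\eta_{K+1}\le\eta_K$ follows.

Now suppose that $\eta_K>0$, and let $\boldsymbol\pi'=\boldsymbol\pi(\mathbf f')$. Add the defining inequalities for $D(\boldsymbol\pi',\mathbf f)$ and $D(\boldsymbol\pi,\mathbf f')$. By Theorem 1(a), the result is
$$\sum_j(\pi_j'-\pi_j)\{V(\mathbf f,j)-V(\mathbf f',j)\}\ge\eta_K\sum_j(\pi'_j-\pi_j)\log(\pi_j'/\pi_j).\tag{19}$$

Since $\eta_2\ge\eta_K>0$, we may apply the two-class version of (19) to $(u,0)$ and $(u',0)$ with $u<u'$. The log odds are $\theta(u)=\log g(-u)-\log g(u)$, and we obtain
$$0\le\eta_2\{\theta(u')-\theta(u)\}\le l(u)-l(u')+l(-u')-l(-u).$$
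Hence $\theta$ is locally Lipschitz. Its two summands $\log g(-u)$ and $-\log g(u)$ are nondecreasing, so each is locally Lipschitz, and so is $g$.

Return to $K$ classes and take $\mathbf f'=\mathbf f+t\mathbf v$. Along some sequence $t\downarrow0$, the bounded difference quotients of $Q$ and $\boldsymbol\pi$ converge. Their limits satisfy $\dot{\boldsymbol\pi}^TQ+\boldsymbol\pi^T\dot Q=0$. Dividing (19) by $t^2$ and using (8) gives
$$J:=-\dot{\boldsymbol\pi}^TQ\mathbf v\ge\eta_K\sum_j\dot\pi_j^2/\pi_j.$$
By the Cauchy–Schwarz inequality, $J^2\le(J/\eta_K)\|Q\mathbf v\|_\pi^2$, so $\eta_KJ\le\|Q\mathbf v\|_\pi^2$. Finally, $J=\sum_{j\ne k}\pi_j\dot q_{jk}(v_k-v_j)$. Each term is nonnegative because $g$ is nonincreasing, and it equals $\pi_jl''(f_j-f_k)\Delta_{jk}$ whenever that derivative exists. This proves (17). □

**Proof of Theorem 3:** (a) Let $h=\log\{1+g(0)/g\}$ and $\Lambda=\operatorname{Lip}(h)$. The function $h$ is nondecreasing, unbounded, and constant on $(-\infty,0]$. In particular $\Lambda>0$. It is locally Lipschitz exactly when $g$ is, and then
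$$h'=\frac{g(0)\,l''}{g\,\{g(0)+g\}}\quad\text{almost everywhere.}$$
If $\Lambda<\infty$, take $b=\Lambda g\{g(0)+g\}/g(0)$ on $(0,\infty)$ and $b=0$ elsewhere. Inequality (11) and Lemma 2 give $\eta_K\ge g(0)/\Lambda$. This bound is trivial if $\Lambda=\infty$.

Conversely, suppose that $\eta_2>0$. Take $\mathbf f=(u,0)$ with $u>0$, and $\mathbf v=(1,0)$. Then $\pi_2g(0)=\pi_1g(u)$, so $\|Q\mathbf v\|_\pi^2=\pi_1g(u)\{g(0)+g(u)\}$. By Lemma 3, $h$ is locally Lipschitz and $h'\le g(0)/\eta_2$ almost everywhere. Hence $\eta_2\le g(0)/\Lambda$, which also holds if $\eta_2=0$. Since $\eta_K\le\eta_2$, formula (7) follows.

(b) Monotonicity is part of Lemma 3. We have $M>0$ because $g(u)\to0$ as $u\to\infty$. If $M<\infty$, inequality (10) and Lemma 2 with $b=Mg$ give $\eta_K\ge g(0)/(4M)$.

Conversely, suppose that $\eta=\inf_K\eta_K>0$. Fix $u>0$. Since $g(u)\le g(0)$, there is a positive integer $m$ such that $x=mg(u)$ lies in $[g(0),2g(0)]$. Take $K=m+2$ and
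$$\mathbf f=(0,0,-u,\dots,-u),\qquad\mathbf v=(1,-1,0,\dots,0).$$
Then $\pi_1=\pi_2$, and $\pi_kg(-u)=\pi_1g(u)$ for $k\ge3$. Also $Q\mathbf v=-\{2g(0)+x\}\mathbf v$. In (17), keep only the pairs joining $\{1,2\}$ to the other classes, and divide by $2\pi_1x$. This gives
$$\eta\Big\{\frac{l''(u)}{g(u)}+\frac{l''(-u)}{g(-u)}\Big\}\le\frac{\{2g(0)+x\}^2}{x}\le9g(0).$$
Since $\log g$ is locally Lipschitz by Lemma 3, we conclude that $M\le9g(0)/\eta$. □

**Proof of Theorem 2:** For the loss (2), $g(0)=C$. The function $h=\log\{1+g(0)/g\}$ equals $\log2$ for $u\le1/\sqrt C$ and $\log(1+Cu^2)$ for $u>1/\sqrt C$. On the latter interval $h'(u)=2Cu/(1+Cu^2)$, whose supremum is $\sqrt C$. Theorem 3(a) gives $\eta_K=\sqrt C$ for every $K$. Inequality (6) follows from (3), and constant functions $\mathbf p(\mathbf x)$ and $\mathbf f(\mathbf x)$ show that it cannot be improved. □

**Proof of Corollary 1:** At a fixed $\mathbf x$, the definition of $\hat a$ gives
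$$\sum_jp_j\{w(\hat a,j)-w(a^*,j)\}\le\sum_j(p_j-\pi_j)\{w(\hat a,j)-w(a^*,j)\}\le\|\mathbf p-\boldsymbol\pi\|_1.$$
Take expectations, and apply Pinsker's inequality $\|\mathbf p-\boldsymbol\pi\|_1^2\le2\,\mathrm{KL}(\mathbf p\|\boldsymbol\pi)$, Jensen's inequality and (6). □

**Proof of Theorem 4:** The losses (2) satisfy $l_C(u)=\sqrt C\,l_1(\sqrt Cu)$, so we may take $C=1$. Then $g(u)=\max(1,u)^{-2}$. We will show that
$$D(\mathbf p,\mathbf f)\ge\lambda\epsilon-c,\qquad\text{where }\epsilon=\max_jp_j-p_{\hat y},\tag{20}$$
for each of the following pairs $(\lambda,c)$:

(i) $0\le\lambda\le1$ and $c=2\lambda^2/27$;

(ii) $\lambda=1+(d-1/d)/2$ and $c=(d+1/d)/2-1$, where $d\ge3$.

*Reduction to tied scores.* We may assume that $\epsilon>0$, that $p_1$ is the largest probability, and that $\hat y=2$. Exchanging two scores exchanges the corresponding losses $V(\mathbf f,j)$ and leaves the others unchanged, and the larger score has the smaller loss. So an exchange that raises $f_1$ does not increase $L$. We may therefore assume that $f_2\ge f_1\ge f_k$ for all $k\ge3$. Exchanging $f_1$ and $f_2$ does not increase $L$, so by convexity neither does replacing both by their average. It thus suffices to prove $D(\mathbf p,\mathbf f)\ge\lambda(p_1-p_2)-c$ for
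$$\mathbf f=(0,0,-u_3,\dots,-u_K),\qquad u_k\ge0.$$

Compare this vector with $\mathbf f'=(s,-t,-u_3,\dots,-u_K)$, where $s,t\ge0$ and $t\le1+u_k$ for all $k\ge3$. Put
$$A=\sum_{k\ge3}\{l(u_k)-l(u_k+s)\},\qquad B=\sum_{k\ge3}\{l(u_k-t)-l(u_k)\}.$$
Then
$$V(\mathbf f,j)-V(\mathbf f',j)=\begin{cases}2-l(s+t)+A&\text{if }j=1,\\-(s-t)-(2t+B)&\text{if }j=2,\\-(s-t)&\text{if }j\ge3.\end{cases}$$
Hence $D(\mathbf p,\mathbf f)\ge\lambda(p_1-p_2)-(s-t)$, provided that
$$2t+B\le\lambda\qquad\text{and}\qquad2-l(s+t)+A\ge\lambda-(s-t).\tag{21}$$

*Case (i).* Let $F(x)=2x+\sum_{k\ge3}\{l(u_k)-l(u_k+x)\}$. Then $F'=2+G$, where $G(x)=\sum_{k\ge3}g(u_k+x)$ is Lipschitz and $-G'\le2G$ almost everywhere. The inverse $X=F^{-1}$ has $X(0)=0$ and $0<X'\le1/2$. Its derivative is Lipschitz, and almost everywhere
$$X''=\frac{-G'(X)}{\{2+G(X)\}^3}\le\frac{2G(X)}{\{2+G(X)\}^3}\le\frac2{27}.$$
Take $s=X(\lambda)$ and $t=-X(-\lambda)$. Then $s,t\in[0,1/2]$ and $2s+A=2t+B=\lambda$, so (21) holds. Moreover, $s-t=X(\lambda)+X(-\lambda)\le2\lambda^2/27$. This proves (20).

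*Case (ii).* Here $\lambda+c=d$, $\lambda-c=2-1/d$ and $c\ge2/3$. Let $t$ be the largest nonnegative number such that $2t+B\le\lambda$ and $t\le1+u_k$ for all $k\ge3$, and let $s=t+c$. By (21), it remains to show that $A\ge l(s+t)-1/d$.

Suppose first that $2t+B=\lambda$, so that $s+t=d-B$. Since $g(x-t)\le(1+t)^2g(x)$ for all $x$, and $s\ge t$, integration gives $B\le(1+t)^2A$. Also $(1+t)^2\le d(2t+c)$. For $t\le1$ this follows from $d\ge3$ and $c\ge2/3$, and for $t\ge1$ it follows from $d\ge2t$. Therefore
$$A\ge\frac B{d(s+t)}=\frac1{s+t}-\frac1d\ge l(s+t)-\frac1d.$$

Otherwise $t=1+u_k$ for some $k$. Then $t\ge1$ and $B\ge l(-1)-l(u_k)\ge1$, so $\lambda\ge3$ and $c\ge1$. Hence
$$A\ge l(t-1)-l(2t+c-1)\ge\frac1t-\frac1{2t}\ge l(s+t).$$
This completes the proof of (20). Taking expectations gives $\psi_K(\epsilon)\ge\lambda\epsilon-c$ for all the pairs in (i) and (ii).

*Part (a).* The choice $\lambda=27\epsilon/4$ in (i) gives the lower bound, for every $K\ge2$. For the upper bound, let $K=3$, $0<t<1/2$, $\mathbf f^*=(1+2t,1,0)$ and $\mathbf p=\boldsymbol\pi(\mathbf f^*)$. By (5),
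$$p_1=\frac1{2+(1+2t)^{-2}},\qquad p_2=\frac13,\qquad\epsilon:=p_1-p_2=\frac{4t}9+O(t^2).$$
By Theorem 1, $\mathbf f^*$ is a minimizer and class 1 is the most probable. For $\mathbf f=(1+t,1+t,0)$, direct calculation gives
$$\begin{aligned}D(\mathbf p,\mathbf f)&=p_1\Big(2t+\frac1{1+t}-\frac1{1+2t}\Big)+\frac13\Big(\frac1{1+t}-1-2t\Big)\\&=\frac23t^2+O(t^3)=\frac{27}8\epsilon^2+O(\epsilon^3).\end{aligned}$$
An arbitrarily small increase of $f_2$ makes $\hat y=2$. Every small $\epsilon>0$ arises in this way, and (18) transfers the same bound to every $K\ge3$.

*Part (b).* For $4/5\le\epsilon<1$, take $d=\sqrt{(1+\epsilon)/(1-\epsilon)}$ in (ii). Then $\lambda\epsilon-c=\psi(\epsilon)$. For $\epsilon=1$, let $d\to\infty$. Conversely, for any $\epsilon\in[0,1]$ and $\mathbf p=((1+\epsilon)/2,(1-\epsilon)/2)$, the infimum of $L(\mathbf p,\cdot)$ is $2p_2+2\sqrt{p_1p_2}$. Thus $D(\mathbf p,(0,0))=\psi(\epsilon)$. Breaking the tie and using (18) as before gives $\psi_K\le\psi$ on $[0,1]$.

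*Part (c).* We have shown that $\psi_K(\epsilon)\ge27\epsilon^2/8$ on $[0,4/27]$. The choices $\lambda=1$ in (i) and $d=3$ in (ii) give the lower bounds $\epsilon-2/27$ and $(7\epsilon-2)/3$. The first is at least $15\epsilon^2/8$ on $[4/27,4/9]$, and the second is at least $15\epsilon^2/8$ on $[4/9,4/5]$, as one checks at the endpoints. Since $15/8=\psi(4/5)/(4/5)^2\ge\kappa$, we have $\psi_K(\epsilon)\ge\kappa\epsilon^2$ on $[0,4/5]$. Part (b) covers $[4/5,1]$, and $\psi_K\le\psi$ shows that $\kappa$ cannot be increased. □
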